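# Domain selection for functional data with finite-sample family-wise error control and optimal local resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold-wise testing is a data-driven method for domain selection that was proposed with an asymptotic guarantee on the family-wise error rate (FWER). We introduce *frontier-wise testing*, a data-driven permutation method that controls the FWER strongly at every sample size in functional-on-scalar linear models with exchangeable errors. Under a functional central limit theorem and a growth condition on the effect, its critical value on the non-null region is asymptotically at most a quantile of the maximal noise on the *boundary* of the null region. The step-down max-T method uses the whole null region instead.

For Gaussian errors with full support on a locally connected domain, we determine the exact local minimax size of the effects that can be detected simultaneously on the non-null region, with both family-wise errors held at level α < 1/2. It is twice the boundary quantile, and frontier-wise testing attains it under the growth condition. In the two-sample problem, step-down max-T misses this constant if the null region has interior points, and threshold-wise testing misses the rate if that region has positive measure. We also show that the asymptotic guarantee of threshold-wise testing can fail when the null region is finite.

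**Keywords:** Permutation test, adjusted p-value function, data-driven family, local asymptotic minimaxity

## 1 Introduction

In functional data analysis, the rejection of a global null hypothesis raises the question of where the hypothesis fails. When two populations of curves are compared, for instance, one wants to report a set on which the mean functions differ. That set should be as large as possible, and with high probability it should contain no point at which the means agree.

Abramowicz et al. (2019) studied this *domain selection* problem by testing a family of subsets and assigning to each point the largest p-value of a subset containing it. Their framework covers partition closed testing (Vsevolozhskaya et al. 2013) and interval-wise testing (Pini and Vantini 2017). Their main theorem (Theorem 3.2 of that report) asserts asymptotic strong control of the FWER for certain data-driven families, in particular for *threshold-wise testing* (TWT). A revised version appeared as Abramowicz et al. (2023); our references are to the 2019 report.

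In the two-sample problem, finite-sample strong control is already provided by the step-down max-T method (Westfall and Young 1993; Romano and Wolf 2005). Westfall–Young adjustments were studied for curves by Cox and Lee (2008) and were recently extended to global envelopes by Mrkvička et al. (2026). Meinshausen et al. (2011) proved an optimality property for them under sparsity and block dependence. In large samples, a step-down method is calibrated on the entire null region. Sommerfeld et al. (2018) calibrate confidence regions for an excursion set on its boundary, but their guarantee is asymptotic and excludes means that are flat at the level of interest. The extension by Telschow et al. (2023) allows flat parts, and then calibrates on the whole level set.

In this paper we obtain finite-sample control and boundary calibration together. A continuous effect is hard to detect only near the boundary of the null region, so the error probability should be spent there. We locate that boundary from the data used for testing, without sample splitting. The resulting method has strong control for every sample size, also with nuisance covariates. Under Gaussian errors and a growth condition, it attains a local minimax bound that we prove for all procedures, including the constant. We work in a linear model, and not with the abstract tests of the original theorem, because that theorem turns out to be false without further assumptions.

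Several ingredients are borrowed. The step-down argument is that of Romano and Wolf (2005). Handling unknown parameters through a confidence set goes back to Berger and Boos (1994) and Romano et al. (2014). Non-asymptotic corrections for resampled residuals appear in Arlot et al. (2010) and Zinovev (2026), and finite-sample tests of one regression coefficient in Wen et al. (2022). Rubin et al. (2006) learn weights by sample splitting. Our lower bound combines the classical flat-prior argument with the inequalities of Anderson (1955) and Ehrhard (1983).

Section 2 sets up the problem, and Section 3 presents the method and the main results. Section 4 treats TWT and step-down max-T, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Definitions and the inferential problem

Let $D\subset\mathbb R^d$ be compact. Write $\|g\|_A=\sup_{t\in A}|g(t)|$ and $\|g\|=\|g\|_D$, with $\sup\emptyset=0$. We observe

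$$y_i(t)=\beta_0(t)+x_{i1}\Delta(t)+\sum_{j=2}^Jx_{ij}\beta_j(t)+\varepsilon_i(t),\qquad i=1,\dots,n. \tag{1}$$

The design is fixed and has full column rank. The coefficients are continuous, and the errors are exchangeable random elements of $C(D)$. We test $H_0^t:\Delta(t)=0$ for all $t\in D$, and put

$$\mathcal D_0=\{\Delta=0\},\qquad \mathcal D_1=D\setminus\mathcal D_0,\qquad \Gamma=\mathcal D_0\cap\operatorname{cl}(\mathcal D_1).$$

Thus $\mathcal D_0$ is closed and $\Gamma$ is its boundary in $D$.

Let $a_ne_1$, with $e_1$ a unit vector and $a_n>0$, be the residual of the column $x_1$ after regression on the other columns. Choose $e_2,\dots,e_J$ so that $\mathbf 1/\sqrt n,e_1,\dots,e_J$ is an orthonormal basis of the column space. Define

$$W_j=\langle e_j,\varepsilon\rangle,\qquad W=W_1,\qquad Z=\langle e_1,y\rangle=a_n\Delta+W,\qquad \hat\Delta=Z/a_n .$$

In the *two-sample problem*, $J=1$, $a_n^2=n_1n_2/n$ and $\hat\Delta=\bar y_1-\bar y_2$.

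The asymptotic results use the following conditions.

- **(A1)** $J$ is fixed, $a_n\to\infty$ and $\max_i|e_{1i}|\to0$. The errors are i.i.d. and centred, with a fixed law and $0<\operatorname{Var}\varepsilon_1(t)<\infty$ for all $t$. Each sequence $W_j$ is tight in $C(D)$.
- **(A2)** In addition to (A1), the errors are Gaussian with full support in $C(D)$, and $D$ is locally connected with no isolated points.

Tightness is automatic for Gaussian errors. In the two-sample problem it follows from the central limit theorem in $C(D)$, whenever $\varepsilon_1$ satisfies it. Under (A1), $W$ converges weakly to a continuous centred Gaussian process $G$ with the covariance of $\varepsilon_1$. For a non-empty closed set $A$, define $q_\alpha(A)$ by

$$\mathbb P\big(\|G\|_A>q_\alpha(A)\big)=\alpha .$$

A *procedure* is a jointly measurable, possibly randomized, adjusted p-value function $\tilde p_n$. It selects the set $\{t:\tilde p_n(t)\le\alpha\}$. Probability measures are taken to be complete.

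Near $\Gamma$, the effect takes arbitrarily small non-zero values. We therefore measure power by the size of the effects that are all detected. Fix $\Delta$, and consider the local neighbourhoods

$$\mathcal N_n(M)=\{f\in C(D):a_n\|f-\Delta\|\le M\}.$$

Let $\mathbb P_f$ refer to model (1) with $f$ in place of $\Delta$. The sets $\mathcal D_0,\mathcal D_1,\Gamma$ always refer to the centre $\Delta$.

**Definition 2.1.** *The two family-wise errors of a procedure are*

$$\mathrm{FWER}_n(f)=\sup\mathbb P_f\big(\exists t\in D: f(t)=0,\ \tilde p_n(t)\le\alpha\big),$$

$$\mathrm{MISS}_n(f,b)=\sup\mathbb P_f\big(\exists t\in\mathcal D_1: a_n|f(t)|\ge b,\ \tilde p_n(t)>\alpha\big),$$

*where the suprema are over the nuisance coefficients.*

**Definition 2.2.** *A procedure is **locally valid** at $\Delta$ if $\limsup_n\sup_{f\in\mathcal N_n(M)}\mathrm{FWER}_n(f)\le\alpha$ for all $M$. Its **resolution** at $\Delta$ is*

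$$b^*=\inf\Big\{b>0:\ \limsup_n\sup_{f\in\mathcal N_n(M)}\mathrm{MISS}_n(f,b)\le\alpha\ \text{ for all }M\Big\}.$$

**Remark 2.1.** The resolution describes how completely $\mathcal D_1$ is recovered. It does not require the detection of new effects of order $1/a_n$ inside $\mathcal D_0$. False selections, in contrast, count everywhere.

## 3 Frontier-wise testing

For a permutation $\pi$ and $v\in\mathbb R^n$, write $v^\pi=(v_{\pi(1)},\dots,v_{\pi(n)})$. Let $\mathbb P^*$ denote probability over a uniform $\pi$, given the data. With $\hat\varepsilon$ the least-squares residuals, set

$$R_j^\pi=\langle e_j^\pi,\hat\varepsilon\rangle,\qquad V^\pi=\max_j\|R_j^\pi\|,\qquad \rho_\pi=\sum_{j,k=1}^J|\langle e_j^\pi,e_k\rangle| .$$

The method has three tuning constants: an effect size $\delta>0$, a radius $r>0$ and a minimal weight $\eta\in(0,1]$. Put $\kappa=1/(\eta\delta a_n)$. For $f\in C(D)$, define

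$$m_f(t)=\max_{s\in D}|f(s)|\Big(1-\frac{|t-s|}{r}\Big)_+,\qquad w_f(t)=\min\Big\{1,\max\Big\{\eta,\frac{m_f(t)}{\delta}-1\Big\}\Big\}.$$

The weight $w_f$ equals one close to a large effect and $\eta$ far from all large effects. It satisfies

$$\eta\le w_f\le1,\qquad \|w_f-w_g\|\le\|f-g\|/\delta. \tag{2}$$

Frontier-wise testing (FWT) has three steps.

1. **Construction of the family.** With $\hat w=w_{\hat\Delta}$, form the increasing family
$$S_u=\{t\in D:(\hat w(t)-\kappa u)|Z(t)|\le u\},\qquad u\ge0 .$$

2. **Computation of the p-values.** Let $p(u)=\mathbb P^*(T_u^\pi\ge u)$, where
$$T_u^\pi=\max\Big\{\sup_{t\in S_u}\min\{1,\hat w(t)+\kappa u\}\,|R_1^\pi(t)|,\ \eta V^\pi\Big\}+\frac{u\rho_\pi}{\eta}.$$

3. **Adjustment and selection.** Let $\tilde p_n(t)=\sup\{p(u):t\in S_u\}$, and select $\{t:\tilde p_n(t)\le\alpha\}$.

Step 3 is the adjustment of Abramowicz et al. (2019), applied to a new family and new tests. The terms $\kappa u$ pay for learning the weights. The term $u\rho_\pi/\eta$ pays for permuting residuals in place of errors.

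**Theorem 3.1.** *In model (1) with exchangeable errors, for every $n$, every choice of $\delta,r,\eta$ and every $\alpha\in(0,1)$, FWT satisfies*

$$\mathbb P\big(\exists t\in\mathcal D_0:\tilde p_n(t)\le\alpha\big)\le\alpha .$$

No moment condition, consistency of tests or regularity of $\mathcal D_0$ is needed. The proof uses only (2), so it covers every weight rule with that property. The theorem also holds when $\mathbb P^*$ averages over the identity and finitely many independent uniform permutations.

For the power results we let the tuning constants depend on $n$, subject to

$$\delta_n,\ r_n,\ \eta_n\to0,\qquad \eta_n\sqrt n\to\infty,\qquad \eta_n^2\delta_na_n\to\infty. \tag{T}$$

We also use the growth condition

$$\inf_{t\in\mathcal D_1}m_\Delta(t)\ge3\delta_n\quad\text{for all large }n. \tag{G}$$

If $a_n\asymp\sqrt n$, then (T) holds for $\delta_n=n^{-1/4}$ and $r_n=\eta_n=1/\log n$. With these values, (G) holds whenever $\Delta$ vanishes to finite order, in the sense that $\max_{|s-t|\le v}|\Delta(s)|\ge cv^\nu$ for some $c,\nu>0$, all $t\in\mathcal D_1$ and all small $v$. For an arbitrary $\Delta\not\equiv0$, (G) holds if $r_n\to0$ slowly enough, at a speed depending on $\Delta$. Indeed, for fixed $r$ the function $m_\Delta$ is continuous and positive on the compact set $\operatorname{cl}(\mathcal D_1)$.

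**Theorem 3.2.** *Assume (A1) and (T).*

*(a) Uniformly over all $f\in C(D)$ and all nuisance coefficients, FWT satisfies*

$$\sup\{|f(t)|:\tilde p_n(t)>\alpha\}=O_{\mathbb P_f}\big(1/(\eta_na_n)\big).$$

*(b) Assume also (G) and $\Gamma\ne\emptyset$, and fix $M,\zeta>0$. With probability tending to one uniformly over $\mathcal N_n(M)$, FWT selects every $t\in\mathcal D_1$ with $|Z(t)|>q_\alpha(\Gamma)+\zeta$. Moreover, for every $b>0$,*

$$\limsup_n\sup_{f\in\mathcal N_n(M)}\mathrm{MISS}_n(f,b)\le\mathbb P\big(\|G\|_\Gamma\ge b-q_\alpha(\Gamma)\big).$$

Part (a) is a uniform consistency statement. Part (b) says that the interior of $\mathcal D_0$, however large, does not affect the limiting critical value on $\mathcal D_1$. The next theorem shows that the boundary does have a cost, for every method.

**Theorem 3.3.** *Assume (A2) and $\Gamma\neq\emptyset$. For every procedure and every $b>0$,*

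$$\sup_M\ \liminf_n\ \sup_{f\in\mathcal N_n(M)}\big[\mathrm{FWER}_n(f)+\mathrm{MISS}_n(f,b)\big]\ \ge\ \min\big\{1,\ 2\,\mathbb P(\|G\|_\Gamma>b/2)\big\}.$$

The procedure may even use knowledge of $\Delta$ and of the error law. The two bounds match.

**Corollary 3.4.** *Assume (A2), $\Gamma\ne\emptyset$ and $\alpha<1/2$. Every locally valid procedure has resolution at least $2q_\alpha(\Gamma)$. Under (T) and (G), FWT has resolution*

$$b^*=2q_\alpha(\Gamma).$$

## 4 Comparison with existing methods

Throughout this section we consider the two-sample problem with Gaussian errors satisfying (A1). Write $Z^\pi=\langle e_1^\pi,y\rangle$.

### 4.1 Threshold-wise testing

As in Abramowicz et al. (2019, Section 4.3), the pointwise and set-wise p-values are

$$p_n(t)=\mathbb P^*\big(|Z^\pi(t)|\ge|Z(t)|\big),\qquad p_n^S=\mathbb P^*\Big(\int_S(Z^\pi)^2\ge\int_SZ^2\Big).$$

TWT assigns to $t$ the largest $p_n^S$ over the sublevel and superlevel sets $S$ of $p_n$ that contain $t$ and have positive measure.

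**Proposition 4.1.** *(a) For all $\alpha,\zeta\in(0,1)$, there are a smooth $\Delta$ on $[0,1]$ with finitely many zeros and a stationary Gaussian error law for which TWT has $\liminf_n\mathrm{FWER}_n(\Delta)\ge1-\zeta$.*

*(b) If $|\mathcal D_0|>0$, then TWT has $\limsup_n\mathrm{FWER}_n(\Delta)\le\alpha$. If also (A2) holds and $\Gamma\ne\emptyset$, then $\liminf_n\mathrm{MISS}_n(\Delta,b)\ge1-\alpha$ for every $b$. Its resolution is then infinite for $\alpha<1/2$.*

The tests in (a) are asymptotically exact and consistent, and the family contains the superlevel sets of $p_n$. Part (a) is therefore a counterexample to the main theorem of the 2019 report. Part (b) restores its conclusion for TWT in this model when the null region has positive measure.

### 4.2 Step-down max-T testing

On a continuum, the step-down max-T adjusted p-value is

$$\tilde p_n^{\max}(t)=\sup_{s:\,|Z(s)|\ge|Z(t)|}\mathbb P^*\Big(\max_{v:\,|Z(v)|\le|Z(s)|}|Z^\pi(v)|\ge|Z(s)|\Big). \tag{3}$$

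**Proposition 4.2.** *Assume (A2) and $\Gamma\ne\emptyset$.*

*(a) Under $\mathbb P_\Delta$, for every $\zeta>0$, step-down max-T selects no point with $|Z(t)|\le q_\alpha(\mathcal D_0)-\zeta$, with probability at least $1-\alpha-o(1)$.*

*(b) Its resolution is at least $q_\alpha(\mathcal D_0)+q_\alpha(\Gamma)$.*

*(c) If $\mathcal D_0$ has an interior point in $D$, then $q_\alpha(\mathcal D_0)>q_\alpha(\Gamma)$.*

Part (a) and Theorem 3.2(b) compare the two methods at a fixed alternative, without reference to Definition 2.2.

The gap can be arbitrarily large. Take $D=[0,1]$, $\Delta(t)=(t-1/2)_+$ and error covariance $e^{-|s-t|/\ell}$. Then $q_\alpha(\Gamma)=\Phi^{-1}(1-\alpha/2)$ is the pointwise critical value for every $\ell$, whereas $q_\alpha(\mathcal D_0)\to\infty$ as $\ell\to0$.

| Procedure | Strong control of the FWER | Resolution |
|---|---|---|
| TWT | Asymptotic if $\mathcal D_0$ has positive measure; can fail otherwise | $\infty$ if $\mathcal D_0$ has positive measure |
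| Step-down max-T | Every $n$ | $\ge q_\alpha(\mathcal D_0)+q_\alpha(\Gamma)$ |
| FWT, under (T) and (G) | Every $n$ | $2q_\alpha(\Gamma)$, optimal |

*Table 1: The two-sample problem under (A2), with $\Gamma\neq\emptyset$ and $\alpha<1/2$.*

## 5 Conclusions

In linear models with exchangeable errors, a data-driven family can provide strong control of the FWER at every sample size. Under the conditions of Corollary 3.4, it can also recover the non-null region at the best possible local resolution, which depends on the null region only through its boundary.

FWT does not dominate step-down max-T at all alternatives. For a weak effect far from any strong one, Theorem 3.2(a) guarantees detection only at the scale $1/(\eta_na_n)$, although $\eta_n$ may decrease arbitrarily slowly. The power comparisons are asymptotic, and we have not studied the choice of the tuning constants in moderate samples.

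# Supplementary material

## A Proofs

Write $W_j^\pi=\langle e_j^\pi,\varepsilon\rangle$ and $W^\pi=W_1^\pi$. For quantities involving $\pi$, the symbols $o_P$ and $O_P$ refer to the joint law of the data and $\pi$. By Markov's inequality, if an event has joint probability $o(1)$, then its $\mathbb P^*$-probability is $o_P(1)$.

**Lemma A.1.** *(i) $\|W_j^\pi-R_j^\pi\|\le\rho_\pi\max_k\|W_k\|$ and $\mathbb E^*\rho_\pi^2\le J^4/(n-1)$.*

*(ii) Under (A1), $V^\pi=O_P(1)$. If $X^\pi$ is $W^\pi$ or $R_1^\pi$, $\varphi:C(D)\to\mathbb R$ is continuous and $u\in\mathbb R$, then*

$$\mathbb P(\varphi(G)>u)-o_P(1)\le\mathbb P^*(\varphi(X^\pi)>u)\le\mathbb P^*(\varphi(X^\pi)\ge u)\le\mathbb P(\varphi(G)\ge u)+o_P(1).$$

*Proof.* (i) We have $\varepsilon=\hat\varepsilon+\bar\varepsilon\mathbf 1+\sum_ke_kW_k$ and $e_j^\pi\perp\mathbf 1$. Hence $W_j^\pi-R_j^\pi=\sum_k\langle e_j^\pi,e_k\rangle W_k$, which gives the first bound. For a unit vector $e\perp\mathbf 1$ and any $v\in\mathbb R^n$,

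$$\mathbb E^*\langle e^\pi,v\rangle^2=\frac1{n-1}\sum_i(v_i-\bar v)^2. \tag{4}$$

This and Minkowski's inequality give the second bound.

(ii) Each $W_j^\pi$ has the law of $W_j$ and is therefore tight. By (i), $\|W_j^\pi-R_j^\pi\|=o_P(1)$, and so $V^\pi=O_P(1)$.

Following Hoeffding (1952), take an independent copy $\pi'$ of $\pi$. Given $(\pi,\pi')$, a finite linear combination of values of $W^\pi$ and $W^{\pi'}$ has the form $\sum_i(e_{1\pi(i)}A_i+e_{1\pi'(i)}B_i)$, where the pairs $(A_i,B_i)$ are i.i.d., centred and square integrable. Its conditional variance is

$$\operatorname{Var}A_1+\operatorname{Var}B_1+2\langle e_1^\pi,e_1^{\pi'}\rangle\operatorname{Cov}(A_1,B_1),$$

and the inner product is $o_P(1)$ by (4). Since $\max_i|e_{1i}|\to0$, Lindeberg's theorem and tightness give $(X^\pi,X^{\pi'})\Rightarrow(G,G')$, where $G'$ is an independent copy of $G$.

At a continuity point $u$ of the law of $\varphi(G)$, the first two moments of $\mathbb P^*(\varphi(X^\pi)>u)$ therefore converge to $\mathbb P(\varphi(G)>u)$ and its square. This gives convergence in probability. Approximating a general $u$ by continuity points from each side proves the inequalities. ∎

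**Lemma A.2.** *Under (A1), for every non-empty closed $A$, the function $F(u)=\mathbb P(\|G\|_A\le u)$ is continuous and strictly increasing on $[0,\infty)$, with $F(0)=0$.*

*Proof.* A centred Gaussian measure on $C(D)$ is log-concave and charges every ball centred at zero. So $\log F$ is finite and concave on $(0,\infty)$, and hence continuous there. Since the variances are positive, $F(0)=0$ and $F<1$. If $F$ were constant on an interval, concavity and monotonicity would keep it constant afterwards, contradicting $F(u)\to1$. ∎

**Proof of Theorem 3.1.** Consider the unobservable statistics

$$U^\pi=\max\Big\{\sup_{t\in\mathcal D_0}w_\Delta(t)|W^\pi(t)|,\ \eta\max_j\|W_j^\pi\|\Big\},\qquad U=U^{\mathrm{id}} .$$

Each $U^\pi$ is the same non-random function of the permuted errors $\varepsilon^{\pi^{-1}}$. By exchangeability, the permutation p-value $p^\circ=\mathbb P^*(U^\pi\ge U)$ satisfies $\mathbb P(p^\circ\le\alpha)\le\alpha$. This remains true with the identity and independent uniform permutations (Hemerik and Goeman 2018). It suffices to show that $\tilde p_n\ge p^\circ$ on $\mathcal D_0$.

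By definition, $\max_j\|W_j\|\le U/\eta$. So (2) and Lemma A.1(i) give

$$\|\hat w-w_\Delta\|\le\frac{\|W\|}{\delta a_n}\le\kappa U,\qquad \|W_j^\pi-R_j^\pi\|\le\frac{U\rho_\pi}{\eta}. \tag{5}$$

For $t\in\mathcal D_0$ we have $Z(t)=W(t)$, and hence

$$(\hat w(t)-\kappa U)|Z(t)|\le w_\Delta(t)|W(t)|\le U .$$

Thus $\mathcal D_0\subset S_U$. Also $w_\Delta\le\min\{1,\hat w+\kappa U\}$. Since all weights are at most one, the second bound in (5) yields $U^\pi\le T_U^\pi$ for every $\pi$. Consequently, for every $t\in\mathcal D_0$,

$$\tilde p_n(t)\ge p(U)=\mathbb P^*(T_U^\pi\ge U)\ge p^\circ. \qquad ∎$$

**Proof of Theorem 3.2.** We drop the index $n$ from the tuning constants. The quantities $W$, $R_j^\pi$ and $\rho_\pi$ do not depend on the regression coefficients, and this gives the uniformity in all the statements below.

Since $T_u^\pi\le V^\pi+u\rho_\pi/\eta$, for every $K>0$ we have

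$$\sup_{u\ge K}p(u)\le\mathbb P^*(V^\pi\ge K/2)+\mathbb P^*(\rho_\pi>\eta/2). \tag{6}$$

The last term tends to zero by Lemma A.1(i) and (T).

*Part (a).* Fix $\zeta>0$. Since $V^\pi=O_P(1)$, Markov's inequality gives a $K$ such that, for large $n$, the right side of (6) is at most $\alpha$ with probability at least $1-\zeta$. On that event, every unselected $t$ lies in $S_K$, so $(\eta-\kappa K)|Z(t)|\le K$. By (T), $\kappa/\eta\to0$. Hence $a_n|f(t)|\le2K/\eta+\|W\|$ for large $n$, which proves (a).

*Part (b).* Write $q=q_\alpha(\Gamma)$. By Lemma A.2 and continuity of paths, every sufficiently small closed neighbourhood $N$ of $\Gamma$ satisfies

$$\mathbb P(\|G\|_N\ge q+\zeta/4)<\alpha. \tag{7}$$

Fix such an $N$. By compactness there is $v>0$ such that

$$\operatorname{dist}(t,\mathcal D_1)\le v\ \text{ and }\ |\Delta(t)|\le v\quad\Longrightarrow\quad t\in N. \tag{8}$$

Put

$$\lambda=\max\{\eta,\ \sqrt{2\kappa},\ a_n^{-1/4},\ (\eta\sqrt n)^{-1/2}\}.$$

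Then $\lambda\to0$, $\kappa/\lambda\le\lambda/2$, $\lambda^2a_n\to\infty$ and $\lambda\eta\sqrt n\to\infty$. We work on the event

$$\|W\|+M\le\min\{\delta a_n,\lambda^{-2}\},$$

whose probability tends to one. On it, $\|\hat\Delta-\Delta\|\le\delta$ and $\|Z-a_n\Delta\|\le\lambda^{-2}$ for every $f\in\mathcal N_n(M)$. By (G), $m_{\hat\Delta}\ge2\delta$ on $\mathcal D_1$, so $\hat w=1$ on $\mathcal D_1$.

Let $u\le1/\lambda$ and $t\in S_u$. There are two cases.

- If $\hat w(t)\le\lambda$, then $\hat w(t)+\kappa u\le2\lambda$.
- If $\hat w(t)>\lambda\ge\eta$, then $m_{\hat\Delta}(t)>\delta$. So some $s$ with $|s-t|<r$ has $|\hat\Delta(s)|>\delta$, and this $s$ belongs to $\mathcal D_1$. Moreover, $t\in S_u$ gives $(\lambda/2)|Z(t)|\le1/\lambda$, whence $|\Delta(t)|\le3/(\lambda^2a_n)$. By (8), $t\in N$ for large $n$.

It follows that

$$\sup_{u\le1/\lambda}T_u^\pi\le\|R_1^\pi\|_N+2\lambda V^\pi+\frac{\rho_\pi}{\lambda\eta}=\|R_1^\pi\|_N+o_P(1).$$

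We use this bound for $u\le1/\lambda$, and (6) with $K=1/\lambda$ for larger $u$. With Lemma A.1(ii) we obtain

$$\sup_{u\ge q+\zeta/2}p(u)\le\mathbb P(\|G\|_N\ge q+\zeta/4)+o_P(1).$$

By (7), with probability tending to one every unselected point lies in $S_{q+\zeta/2}$. If such a point $t$ is in $\mathcal D_1$, then $\hat w(t)=1$, and for large $n$

$$|Z(t)|\le\frac{q+\zeta/2}{1-\kappa(q+\zeta/2)}\le q+\zeta .$$

This proves the first claim.

If in addition $a_n|f(t)|\ge b$, then $|W(t)|\ge b-q-\zeta$. Also $|\Delta(t)|\le(q+\zeta+\lambda^{-2})/a_n\to0$, so $t\in N$ by (8). By the portmanteau theorem,

$$\limsup_n\sup_{f\in\mathcal N_n(M)}\mathrm{MISS}_n(f,b)\le\mathbb P(\|G\|_N\ge b-q-\zeta).$$

Let $N\downarrow\Gamma$ and then $\zeta\downarrow0$. ∎

The lower bound rests on the following inequality.

**Lemma A.3.** *Let $\gamma$ be a non-degenerate centred Gaussian measure on $\mathbb R^k$. Let $B_1,B_2$ be compact boxes such that $(B_1+B_2)/2$ is a translate of $C=[-c,c]^k$. Then*

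$$\gamma(B_1)+\gamma(B_2)\le\max\{1,2\gamma(C)\}.$$

*Proof.* Suppose that the sum exceeds one. Then the numbers $z_i=\Phi^{-1}(\gamma(B_i))$ are finite, and $z=(z_1+z_2)/2>0$. Ehrhard's inequality for convex sets states that $\Phi^{-1}(\gamma((B_1+B_2)/2))\ge z$. Anderson's inequality states that no translate of a symmetric convex set has larger measure than the set itself. Hence $\gamma(C)\ge\Phi(z)$.

Since $z>0$, the function $v\mapsto\Phi(z+v)+\Phi(z-v)$ is non-increasing for $v\ge0$. So $\Phi(z_1)+\Phi(z_2)\le2\Phi(z)\le2\gamma(C)$. ∎

**Proof of Theorem 3.3.** Fix distinct points $s_1,\dots,s_k\in\Gamma$, and numbers $L>0$ and $\zeta\in(0,1)$.

*Step 1: a finite-dimensional submodel.* The vector $\xi=(W(s_j))_{j\le k}$ has a law $\gamma=N(0,\Sigma)$ that does not depend on $n$. Full support makes $\Sigma$ invertible. Choose signs $\tau_j$ with $s_j\in\operatorname{cl}\{\tau_j\Delta>0\}$, and let $Q=\prod_j\tau_j[1,1+L]$. With $g(t)=\operatorname{Cov}(\xi,W(t))$, define for $\theta\in Q$

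$$h_\theta(t)=-g(t)^\top\Sigma^{-1}\theta,\qquad f_\theta=\Delta+h_\theta/a_n .$$

Then $h_\theta(s_j)=-\theta_j$, and $f_\theta\in\mathcal N_n(M)$ for $M=\sup_{\theta\in Q}\|h_\theta\|<\infty$. Choose the nuisance coefficients so that $y=a_ne_1f_\theta+\varepsilon$, and draw $\theta$ uniformly from $Q$.

Put $Y=\theta-\xi$ and $W^\perp=W-g^\top\Sigma^{-1}\xi$. Then

$$y=e_1\big(a_n\Delta-g^\top\Sigma^{-1}Y+W^\perp\big)+(\varepsilon-e_1W).$$

By Gaussianity, $(W^\perp,\varepsilon-e_1W)$ is independent of $(\theta,\xi)$. The procedure is therefore a function of $Y$ and of a variable $\omega$ independent of $(\theta,Y)$, in which we include any auxiliary randomization.

*Step 2: two confidence boxes.* Choose connected open neighbourhoods $C_j$ of $s_j$ in $D$ such that $|h_\theta(t)+\theta_j|\le\zeta$ for all $t\in C_j$ and $\theta\in Q$. Define

$$A_j=\{a_n\Delta(t):t\in C_j\cap\mathcal D_1,\ \tilde p_n(t)>\alpha\},\qquad \ell_j=\inf A_j,\qquad u_j=\sup A_j .$$

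If all the $A_j$ are non-empty, set

$$B_1=\prod_j[\ell_j-\zeta,\ u_j+\zeta],\qquad B_2=\prod_j[u_j-b-\zeta,\ \ell_j+b+\zeta].$$

Otherwise set $B_1=\emptyset$ and $B_2=\mathbb R^k$. These sets depend only on $(Y,\omega)$.

The function $\tau_jf_\theta$ is negative at $s_j$. For large $n$, uniformly in $\theta$, it is positive at a fixed point of $C_j$ where $\tau_j\Delta>0$. So $f_\theta$ has a zero $t_j\in C_j$. At that zero, $|a_n\Delta(t_j)-\theta_j|\le\zeta$, and in particular $t_j\in\mathcal D_1$. If there is no false selection, every $t_j$ is unselected, and thus $\theta\in B_1$.

If the event defining $\mathrm{MISS}_n(f_\theta,b)$ does not occur, every $x\in A_j$ satisfies $|x-\theta_j|\le b+\zeta$, and thus $\theta\in B_2$. Averaging over $\theta$, we obtain for large $n$

$$\sup_{\theta\in Q}\big[\mathrm{FWER}_n(f_\theta)+\mathrm{MISS}_n(f_\theta,b)\big]\ge2-\mathbb P(\theta\in B_1)-\mathbb P(\theta\in B_2). \tag{9}$$

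*Step 3: the boxes cannot both cover.* If both boxes are non-empty, their average is a translate of $C=[-b/2-\zeta,\,b/2+\zeta]^k$. By Lemma A.3, for every $z\in\mathbb R^k$,

$$\gamma(B_1-z)+\gamma(B_2-z)\le\mu:=\max\{1,2\gamma(C)\}.$$

This is trivially true if one box is empty.

The pair $(\theta,Y)$ has density $L^{-k}\mathbf 1_Q(\theta)\phi_\Sigma(\theta-z)$ at $(\theta,z)$, where $\phi_\Sigma$ is the density of $\gamma$. Condition on $\omega$, and for $z\in Q$ extend the integral over $\theta$ to $\mathbb R^k$. This gives

$$\mathbb P(\theta\in B_1)+\mathbb P(\theta\in B_2)\le L^{-k}\int_Q\mu\,dz+2\,\mathbb P(Y\notin Q)\le\mu+\frac2L\sum_j\mathbb E|\xi_j| .$$

By (9), the left side of the inequality in the theorem is at least

$$\min\Big\{1,\ 2\,\mathbb P\big(\max_j|G(s_j)|>b/2+\zeta\big)\Big\}-\frac2L\sum_j\mathbb E|\xi_j| .$$

Let $L\to\infty$, then $\zeta\to0$, and then let $\{s_j\}$ increase to a dense subset of $\Gamma$. ∎

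**Proof of Corollary 3.4.** If $b<2q_\alpha(\Gamma)$, the bound in Theorem 3.3 exceeds $2\alpha$, by Lemma A.2 and because $\alpha<1/2$. A locally valid procedure must then have $\limsup_n\sup_{\mathcal N_n(M)}\mathrm{MISS}_n(f,b)>\alpha$ for some $M$. FWT is locally valid by Theorem 3.1. For $b>2q_\alpha(\Gamma)$, the bound in Theorem 3.2(b) is at most $\alpha$. ∎

The remaining proofs concern the Gaussian two-sample problem. There $W$ has the law of $G$ for every $n$. Writing $R^\pi=R_1^\pi$, we have

$$Z^\pi=R^\pi+\langle e_1^\pi,e_1\rangle Z,\qquad\text{and}\qquad Z^\pi=W^\pi\ \text{ on the zero set of the true effect.}$$

Let $\sigma^2(t)=\operatorname{Var}G(t)$ and $\hat\sigma^2(t)=\mathbb E^*Z^\pi(t)^2$. By (4), $\hat\sigma^2\le(\sum_i\varepsilon_i^2+Z^2)/(n-1)$. The law of large numbers in $C(D)$, the bound $a_n^2\le n/4$ and Markov's inequality give, under $\mathbb P_\Delta$,

$$\|\hat\sigma^2\|\le\|\sigma^2\|+\frac{\|\Delta\|^2}4+o_P(1),\qquad p_n(t)\le\frac{\hat\sigma^2(t)}{Z(t)^2},\qquad p_n^S\le\frac{\int_S\hat\sigma^2}{\int_SZ^2}. \tag{10}$$

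**Lemma A.4.** *For $K>0$, let $c_K=\Phi(-(K+2)/\min_t\sigma(t))$. With probability tending to one, $p_n(t)\ge c_K$ for all $t$ with $|Z(t)|\le K$.*

*Proof.* By continuity of paths, every point has a closed neighbourhood $A$ with $\mathbb P(\min_AG>K+1)>c_K$. Finitely many of these cover $D$. If $t\in A$ and $|Z(t)|\le K$, then

$$p_n(t)\ge\mathbb P^*(\min_AR^\pi>K+1)-\mathbb P^*(K\rho_\pi>1).$$

Now apply Lemma A.1. ∎

**Proof of Proposition 4.1.** *Part (a).* Take $\Delta(t)=\cos(k\pi t)$, with zeros $t_j=(j-1/2)/k$ for $j\le k$. Let the errors be stationary and continuous, with unit variance and covariance vanishing at lags of at least $1/k$. Put $K^2=7/\alpha$. The constant $c_K$ does not depend on $k$.

Let $t^*$ be the zero at which $|W|$ is largest. The $W(t_j)$ are independent standard normal variables. We can therefore fix $k$ so large that the event $H=\{W(t^*)^2\ge2/c_K\}$ has probability at least $1-\zeta$. By (10), with probability tending to one $\|\hat\sigma^2\|\le2$, and then $p_n(t^*)\le c_K$ on $H$.

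Let $A=\{|Z|\le K\}$. For a fixed path of $W$, this set lies within $O(1/a_n)$ of the zeros, and $Z(t_j+v/a_n)\to\pm k\pi v+W(t_j)$ locally uniformly in $v$. Dominated convergence gives

$$a_n|A|\to\frac{2K}\pi,\qquad a_n\int_AZ^2\to\frac{2K^3}{3\pi}.$$

Since the law of $W$ does not depend on $n$, the average of $Z^2$ over $A$ tends to $K^2/3$ in probability.

We now check all the sets of the family that contain $t^*$. The statements below hold on $H$, outside an event of probability $o(1)$.

- A superlevel set $S=\{p_n\ge c\}$ containing $t^*$ has $c\le c_K$, so it contains $A$ by Lemma A.4. Outside $A$ we have $Z^2>K^2$, so the average of $Z^2$ over $S$ is at least its average over $A$. By (10), $p_n^S\le6/K^2+o_P(1)<\alpha$, simultaneously for all such $S$.
- By Lemma A.4 and $|Z(t^*)|\le\|W\|$, the value $p_n(t^*)$ is bounded away from zero in probability. By (10), $p_n\to0$ uniformly on $B=\{|\Delta|\ge1/2\}$, in probability. So every sublevel set $S$ containing $t^*$ contains $B$, and $p_n^S\le2/\int_BZ^2=o_P(1)$.

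Thus the null point $t^*$ is selected with probability at least $1-\zeta-o(1)$.

*Part (b).* Fix $b,\zeta>0$, choose $K$ with $\mathbb P(\|G\|+b>K)\le\zeta$, and let $S=\{p_n\ge c_K\}$. By Lemma A.4, with probability at least $1-\zeta-o(1)$,

$$S\supset\{a_n|\Delta|\le b\}\supset\mathcal D_0. \tag{11}$$

By (10), $\sup_SZ^2=O_P(1)$. Hence $S\cap\mathcal D_1\subset\{0<|\Delta|\le O_P(1/a_n)\}$, a set whose measure is $o_P(1)$. It follows that $\int_SZ^2\le\int_{\mathcal D_0}W^2+o_P(1)$. On the event (11), we also have $\int_S(Z^\pi)^2\ge\int_{\mathcal D_0}(W^\pi)^2$.

The variable $\int_{\mathcal D_0}G^2$ is a non-zero weighted sum of independent chi-squared variables, so its survival function $\bar F$ is continuous. The convergence given by Lemma A.1(ii) is then uniform in $u$, and on (11)

$$p_n^S\ge\bar F\Big(\int_{\mathcal D_0}W^2\Big)-o_P(1).$$

The first term on the right is uniform on $[0,1]$. Since $\zeta$ is arbitrary, with probability at least $1-\alpha-o(1)$ no point of $\{a_n|\Delta|\le b\}$ is selected. This proves the bound on the FWER.

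Under (A2), apply the intermediate value theorem on a connected neighbourhood of a point of $\Gamma$. For large $n$ it gives a point with $a_n|\Delta|=b$, which proves the bound on $\mathrm{MISS}_n$. ∎

**Proof of Proposition 4.2.** *Part (a).* Let $0<c<q_\alpha(\mathcal D_0)$, and suppose that $\|W\|_{\mathcal D_0}\le c$ and $|Z(t)|\le c$. In (3), take for $s$ a maximizer of $|Z|$ on $\mathcal D_0\cup\{t\}$. This gives

$$\tilde p_n^{\max}(t)\ge\mathbb P^*(\|W^\pi\|_{\mathcal D_0}\ge c).$$

By Lemmas A.1 and A.2, the right side exceeds $\alpha$ with probability tending to one. Finally, $\mathbb P(\|W\|_{\mathcal D_0}\le c)\to1-\alpha$ as $c\uparrow q_\alpha(\mathcal D_0)$.

*Part (b).* Let $b<q_\alpha(\mathcal D_0)+q_\alpha(\Gamma)$. Choose $c\in(0,q_\alpha(\mathcal D_0))$ with $b-c<q_\alpha(\Gamma)$. By Lemma A.2 and continuity of paths, there are a finite set $F\subset\mathcal D_0$ meeting $\Gamma$ and disjoint closed neighbourhoods $A_s$ of its points such that

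$$\mathbb P\big(\max_{s\in F}\min_{A_s}|G|>c\big)>\alpha,\qquad \mathbb P\big(\|G\|_{F\cap\Gamma}>b-c\big)>\alpha. \tag{12}$$

By (A2), for each $s\in F$ we can choose connected sets $C_{s,n}\subset A_s$ with more than one point, converging to $s$, on which $a_n|\Delta|\le1$. When $s\in\Gamma$, we take them inside the open set $\mathcal D_1$. Choose a continuous $h_n$ with $\|h_n\|\le M$ that takes both values $\pm M$ on every $C_{s,n}$, and let $f=\Delta+h_n/a_n$.

On the event $\|W\|\le M-1-c$, the function $Z$ takes every value in $[-c,c]$ on each $C_{s,n}$. In particular it has a zero there, at which $Z^\pi=R^\pi$. Taking $s=t$ in (3), we see that every $t$ with $|Z(t)|\le c$ satisfies

$$\tilde p_n^{\max}(t)\ge\mathbb P^*\big(\max_{s\in F}\min_{A_s}|R^\pi|>c\big).$$

By (12) and Lemma A.1, the right side exceeds $\alpha$ with probability tending to one.

For $s\in F\cap\Gamma$, choose $t\in C_{s,n}$ with $Z(t)=-c\operatorname{sign}W(s)$. This point is unselected, belongs to $\mathcal D_1$, and satisfies

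$$a_n|f(t)|=|Z(t)-W(t)|\ge c+|W(s)|-o_P(1).$$

Therefore

$$\liminf_n\mathrm{MISS}_n(f,b)\ge\mathbb P(\|G\|_{F\cap\Gamma}>b-c)-\mathbb P(\|G\|>M-1-c),$$

which exceeds $\alpha$ for large $M$, by (12).

*Part (c).* Let $s$ be an interior point of $\mathcal D_0$, so that $s\notin\Gamma$. The set $\{g\in C(D):\|g\|_\Gamma<q_\alpha(\Gamma)<|g(s)|\}$ is open and non-empty. By full support it has positive probability. Hence $\mathbb P(\|G\|_{\mathcal D_0}>q_\alpha(\Gamma))>\alpha$, and so $q_\alpha(\mathcal D_0)>q_\alpha(\Gamma)$. ∎
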